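# The Value of a Screen and the Cost of Disguise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An author who holds a journal's screening tool can pay to get past it. How much can the journal still tell its readers? I answer for a journal that can commit to any finite system of messages, fees, lotteries and grades, when the market pays each paper its expected quality. Author types and screen outputs are finite. Authors' private stakes in reputation are independent of their papers and have a density of bounded variation. Without expert review, the share of the variance of quality that prices reveal has an explicit bound in every equilibrium. In the leading case the bound is the cost of disguising the bad papers as the good ones, times the peak density of stakes. As gaming becomes cheap, the best equilibrium attains the bound to first order, and it becomes the only limit on passing authors' knowledge to readers. The best premium at a given acceptance rate then scales with the square root of the gaming cost. Expert review adds a second term to the bound if gaming costs are distances, the density has bounded elasticity, at most half the papers are good and failed reviews carry no fines. If authors also know their quality and the elasticity is greatest where the density falls, the sum is sharp as gaming costs and review capacity vanish. This gives an exchange rate between screens and referees.

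**Keywords:** certification; peer review; gaming; optimal transport; artificial intelligence

## 1 Introduction

A screening tool is tested on manuscripts whose authors have never seen it. It is then used on manuscripts whose authors own a copy. Fourie (2026) works out the consequence for a journal whose referees reach a share $p$ of submissions and whose tool reads the rest. Suppose some flagged authors pay $\kappa$ to repair their papers and others do not. Then the premium on the journal's stamp equals $f+\kappa/(1-p)$, where $f$ is the fee for displaying it. The tool's error rates have dropped out.

That identity concerns one rule, one pass–fail tool and authors who all value reputation equally. It does not tell an editor whether the loss comes from the tool or from the way the tool is used. She could ask authors to assess their own work, issue several grades, accept at random, charge fees or aim her referees at particular claims. When authors are identical, a well-chosen display fee in fact restores the tool's full accuracy (Appendix B.3). That remedy requires the editor to know what a stamp is worth to each author.

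This paper drops that knowledge and lets the editor use all of these instruments. Each author has a private stake, the money value she puts on reputation. Stakes are dispersed and say nothing about the paper. The main question is how much information any certification system can then extract from a screen that authors can game. Two further questions are how much referee time such a screen replaces, and how much it leaves to be decided by pedigree.

The answer to the main question is a single number. Suppose the cost of changing what the screen sees is a distance, and compute the cheapest way to make the population of bad papers look like the population of good ones. If the reverse disguise is free and the density of stakes has one peak, then without referees

$$
\text{share of the variance of quality revealed}\;\le\;\text{cost of disguise}\times\text{peak density of stakes}.
$$

Proposition 1 gives the general form, for arbitrary costs on finite sets of types and screen outputs and any density of bounded variation. The bound holds for every policy and every equilibrium. As gaming becomes cheap, a single stamp attains it to first order.

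In that limit the bound also describes everything the journal can do. Take any summary of what authors know whose variance fits within the bound. Some equilibrium delivers that summary to readers with probability close to one. For given author knowledge, cheaply gamed screens are therefore ranked in the same order, up to a vanishing proportional error, for every decision a reader might face. This ranking can reverse the ranking by accuracy in trials. The best premium at a fixed acceptance rate is proportional to $\sqrt\kappa$.

Referees add a second term. Let $\pi\le1/2$ be the share of good papers and $\varepsilon$ the largest absolute elasticity of the density of stakes. When gaming costs are distances and a failed review cannot be fined, reviewing a share $p$ of papers raises the bound by $\varepsilon p/\pi$, however the reviews are targeted. For small $\kappa$ and $p$ the sum is attained to first order, provided authors know their quality and the elasticity is greatest where the density falls. The two bounds also answer the pedigree question: they give conditions under which no policy can price an outsider's good paper above an insider's bad one on average.

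The paper contributes to three literatures: scoring under manipulation, the design of ratings, and the economics of scarce review.

In the first, Frankel and Kartik (2019) show that private differences in the ability to game make signals less informative as incentives grow. My dispersed stakes are a version of their idea. Frankel and Kartik (2022) and Ball (2025) find the best linear rules under quadratic costs. Perez-Richet and Skreta (2022, 2024) solve approval problems under costly falsification. From them I take the use of noise to deter gaming and the device of asking an agent to present a randomly drawn score. They also use transport duality to study falsification-proof allocation (Perez-Richet and Skreta 2023). Here rewards are market beliefs, stakes are private, and no functional form is imposed on the rule or the cost. I know of no earlier sharp value for that problem.

In the second, Doval and Smolin (2024) and Saeedi and Shourideh (2026) study which expected prices a rating can give to different types. Corrao and Dai (2023) show that a mediator who hears only costless reports cannot make the sender's value covary with her report. That yields the zero-cost case of my bound. The integration by parts I use is familiar from screening with money (Che and Gale 2000; Daskalakis, Deckelbaum and Tzamos 2017). The new step is that, when gaming is cheap, the resulting constraints can be made to bind at all levels of stakes together, with rewards that obey Bayes' rule.

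In the third, Cotton (2013) studies fees and delays as ways to save referee time. Ben-Porath, Dekel and Lipman (2014) and Erlanson and Kleiner (2024) allocate goods when verification is costly or limited. Achim (2026) shows that cheaper production can reduce verified knowledge even under an optimal editor, and Bichler and Gopal (2026) show that it can tip a certificate into low credibility. I measure a gameable screen and a stock of referee time in one unit and compute the rate at which one replaces the other.

Section 2 describes the model. Section 3 defines the quantities in the bound, and Section 4 states the main result. Section 5 adds referees and Section 6 adds pedigree. Section 7 concludes. Proofs are in Appendix A, and Appendix B examines the assumptions.

## 2 The model

There is a unit mass of papers, one per author. A paper is good ($q=1$) with probability $\pi\in(0,1)$ and bad ($q=0$) otherwise. Its author privately knows a type $t$ from a finite set, each type having positive probability. Write $\theta_t=\Pr(q=1\mid t)$, and $\theta$ for the corresponding random variable. Authors may know their quality exactly or only in part.

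The screen reads a *mark* $y$ from a finite set. A mark can be a pass, a score or a whole report. An author of type $t$ can present mark $y$ at cost $\kappa c(t,y)$, where $c\ge0$ and $\kappa\ge0$. A fall in $\kappa$ makes all gaming cheaper. One mark, the blank, stands for not being screened and is free to everyone. Presenting a mark does not change quality. Write $\bar c$ for the largest value of $c$, and $c(t,\lambda)$ for its expectation under a lottery $\lambda$ over marks.

Each author also privately knows her *stake* $s>0$. If the market prices her paper at $P$, her payoff is

$$
sP-\text{fees}-\kappa c(t,y),
$$

and she maximises its expectation. Stakes are independent of $(t,q)$. Their distribution $G$ has a right-continuous density $g$ of bounded variation on $(0,\infty)$. Let $g^\downarrow$ and $g^\uparrow$ be the total fall and the total rise of $g$ on that interval. If $g$ has one peak, $g^\downarrow=\sup g$.

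The journal commits to a *policy*. This is a finite set of public grades, including the grade $N$ for no stamp, together with a finite procedure in three stages. The journal may randomise at every stage.

1. The author may stay out, in which case she pays nothing and receives $N$. Otherwise she exchanges messages with the journal, presents one mark, and pays a nonnegative fee that may depend on the messages and the mark.
2. The journal may send the paper to an expert, with a probability that depends on the first stage. The expert learns $q$.
3. The journal offers a menu of grades with nonnegative display fees, and the author picks one. The menu may depend on everything that has happened, but at least one grade on it is free.

A menu with one item is a compulsory grade. The free item rules out fines for a failed review. Strict verification and scalable evaluation, the two rules in Fourie (2026), are both policies.

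The market sees only the grade. An *equilibrium* assigns a price in $[0,1]$ to each grade and an optimal, possibly mixed, plan to each author. Every grade that is used must be priced at the mean quality of the papers holding it. The equilibrium respects *capacity* $p$ if the mass of papers sent to experts is at most $p$.

A *single-stamp* policy has only the grades $C$ and $N$. Its acceptance rate $m$ is the mass of papers holding $C$, and its premium is $\Pi=P_C-P_N$.

The running example is Fourie's screen. A good paper starts with a passing mark with probability $\alpha$, a bad paper with probability $\beta<\alpha$, and repairing a failing mark costs $\kappa$. All other marks are free. Numerical illustrations use his values $\alpha=0.75$ and $\beta=0.20$.

## 3 The value of a certificate and the cost of disguise

For any random variable $X$, write

$$
\langle X\rangle=\mathbb E[X\mid q=1]-\mathbb E[X\mid q=0]=\frac{\operatorname{Cov}(X,q)}{\pi(1-\pi)}.
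$$

Measure the information in an equilibrium by the share of the variance of quality that prices reveal,

$$
I=\frac{\operatorname{Var}(P)}{\pi(1-\pi)}.
$$

**Lemma 1 (Information and prices).** *In every equilibrium $I=\langle P\rangle$. The mean price of a good paper is $\pi+(1-\pi)I$ and that of a bad paper is $\pi(1-I)$. Under a single stamp,*

$$
m(1-m)\Pi^2=\pi(1-\pi)I. \tag{1}
$$

Readers thus learn exactly as much as good papers are favoured in price. Anything that limits the favour limits the information. The next lemma runs the other way: a stamp can deliver any sufficiently small reward that favours good papers on average.

**Lemma 2 (Paying with a stamp).** *Fix the authors' choices among finitely many options, and fix $m\in(0,1)$. Let $h$ be a function of the option with $\mathbb Eh=0$ and $\operatorname{Cov}(h,q)>0$. Put*

$$
\Pi=\sqrt{\frac{\operatorname{Cov}(h,q)}{m(1-m)}}
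$$

*and suppose $|h|\le\Pi\min\{m,1-m\}$ for every option. Stamp each paper with probability $m+h/\Pi$. Then the acceptance rate is $m$, Bayes' rule gives $P_N=\pi-m\Pi$ and $P_C=P_N+\Pi$, and each option has expected price $\pi+h$.*

Scaling $h$ down by a factor scales $\Pi$ down only by its square root. The size condition therefore holds for all small multiples of $h$.

It remains to describe how far a screen can favour good papers. Call a function $\phi$ on types a *rent profile* if for each $t$ there is a lottery $\lambda_t$ over marks with

$$
\phi(t)-\phi(t')\le c(t',\lambda_t)-c(t,\lambda_t)\quad\text{for all }t'. \tag{2}
$$

In words, type $t$ leads type $t'$ by no more than the extra cost to $t'$ of copying her. Up to additive constants the set $\Phi$ of rent profiles is compact, and it contains zero. Define

$$
D^+=\max_{\phi\in\Phi}\langle\phi\rangle,\qquad D^-=\max_{\phi\in\Phi}\langle-\phi\rangle,\qquad K=D^+g^\downarrow+D^-g^\uparrow. \tag{3}
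$$

I call $D^+$ the *cost of disguise*. The name comes from the following case. Say that *costs are distances* if each type has a native mark $y_t$ and $c(t,y)=d(y_t,y)$ for every non-blank $y$, where $d\ge0$ vanishes on the diagonal and obeys the triangle inequality. Symmetry is not required.

**Lemma 3 (Computing the cost of disguise).**

*(a) If costs are distances, $D^+$ is the minimum of $\mathbb E\,d(y_{t'},y_t)$ over all joint distributions in which $t'$ is distributed as a bad paper's type and $t$ as a good paper's type. Exchanging good and bad gives $D^-$.*

*(b) Suppose a passing mark costs $c_t$ and all other marks are free. Let $F_H$ and $F_L$ be the distribution functions of $c_t$ among good and bad papers. Then*

$$
D^\pm=\max_{r\ge0}\ \pm\int_0^r\bigl[F_H(z)-F_L(z)\bigr]\,dz.
$$

In the running example $D^+=\alpha-\beta$ and $D^-=0$. Part (b) also covers repair costs that differ by quality, a case Fourie leaves open. If authors know their quality and repair costs $c_H$ for a good paper and $c_L$ for a bad one, then

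$$
D^+=(\alpha-\beta)c_L+(1-\alpha)\max\{c_L-c_H,0\}.
$$

## 4 What a gameable screen can certify

This section concerns policies that never call an expert. Call a random variable $Z$ a *summary* of authors' knowledge if it takes finitely many values and can be coupled with $\theta$ so that $\mathbb E[\theta\mid Z]=Z$. Summaries are the prices a journal could produce if authors were honest. The main result says which of them survive gaming.

**Proposition 1 (The value of a screen).** *Consider policies without expert review.*

*(i) For every $\kappa$, every policy and every equilibrium, the price is a summary and*

$$
I\le\kappa K. \tag{4}
$$

*For the remaining parts suppose $K>0$ and fix $\delta\in(0,1)$.*

*(ii) Fix $m\in(0,1)$. For all sufficiently small $\kappa>0$, some single-stamp policy has an equilibrium with acceptance rate $m$ and $I\ge(1-\delta)\kappa K$. If $g$ is a step function with finitely many steps, $I=\kappa K$ is attained.*

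*(iii) There is $\kappa_0>0$ with the following property. Let $0<\kappa<\kappa_0$, and let $Z$ be any summary with $\operatorname{Var}(Z)\le\pi(1-\pi)\kappa K$. Then some policy has an equilibrium in which the price is distributed as $Z$ on a public event that has probability $1-\delta$ and is independent of $(q,t,s)$.*

To see where the bound comes from, compare good and bad papers whose authors have the same stake. Since authors can copy one another, good papers lead in payoff by at most $\kappa D^+$ and trail by at most $\kappa D^-$. This is true at every stake. But the lead in price is the rate at which the lead in payoff grows with the stake. Good papers can therefore enjoy a large lead in price over a narrow range of stakes, or a small lead over a wide range. The journal does best to use its allowance where authors are densest.

The policy in part (ii) is a ladder of submission tracks. Higher tracks cost more and give a slightly better chance of the stamp. Within a track, the mark earns a discount on the fee. The discounts lead good papers to climb at slightly lower stakes than bad ones, which makes the stamp informative. If $g$ has one peak and $D^-=0$, one free track and one paid track suffice. If costs are distances, nobody alters a mark in this equilibrium.

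Equation (1) turns parts (i) and (ii) into a formula for the best premium at acceptance rate $m$:

$$
\sup\Pi=(1+o(1))\sqrt{\frac{\pi(1-\pi)\,\kappa K}{m(1-m)}}\qquad\text{as }\kappa\to0. \tag{5}
$$

The square root appears because the gain from gaming is a product. It is the extra chance of acceptance times the premium, and the premium is itself proportional to that extra chance. The acceptance rate must be held fixed, since a stamp given to almost nobody can carry a large premium while saying little about the batch.

Part (iii) shows that variance is the relevant measure even for readers who do not care about squared error. A reader who acts optimally on the belief $P$ earns $v(P)$ for some convex function $v$.

**Corollary 1 (One index for all readers).** *Suppose $K>0$. Let $V$ be the supremum of $\mathbb Ev(P)-v(\pi)$ over equilibria without expert review. Let $\bar V$ be the supremum of $\mathbb Ev(Z)-v(\pi)$ over summaries with $\operatorname{Var}(Z)\le\pi(1-\pi)\kappa K$. For each $\delta\in(0,1)$ and all sufficiently small $\kappa>0$,*

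$$
(1-\delta)\bar V\le V\le\bar V\quad\text{for every convex }v:[0,1]\to\mathbb R.
$$

Given what authors know, the screen enters $\bar V$ only through $K$. Trial accuracy can be a poor guide to it. A flawless pass–fail screen with a repair cost of one has $D^+=1$. A screen with $\alpha=0.55$ and $\beta=0.45$ whose repairs cost twenty times as much has $D^+=2$. Once gaming is cheap, the second screen supports about twice as much information.

The sharpness results so far need $\kappa$ to be small. With uniform stakes there is an exact answer at every cost.

**Proposition 2 (Uniform stakes).** *Suppose costs are distances, stakes are uniform on $(0,\bar s)$, and there is no expert review. For every $\kappa$, a joint distribution of type and a finite-valued price arises in some equilibrium if and only if $\mathbb E[\theta\mid P]=P$ and*

$$
\bar s\,\bigl(\mathbb E[P\mid t]-\mathbb E[P\mid t']\bigr)\le\kappa\,d(y_{t'},y_t)\quad\text{for all }t,t'. \tag{6}
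$$

*It can then be produced without fees. In the running example, if a type is just the native mark, the attainable prices are exactly the summaries with $I\le\kappa(\alpha-\beta)/\bar s$.*

Take $\pi=m=0.2$, $\bar s=2$ and $\kappa=0.01$. The best stamp accepts passing papers with probability 0.266 and failing papers with probability 0.170. Its premium is 0.052, about five times the repair cost. It reveals 0.275 per cent of the variance of quality, and no policy without referees reveals more.

## 5 Screens versus referees

Now let the journal call experts. I use three further assumptions. Costs are distances, with $D^+>0$. At most half the papers are good. The density $g$ is positive and continuously differentiable on $(0,\infty)$, with bounded elasticity:

$$
\varepsilon=\sup_{s>0}\frac{s\,|g'(s)|}{g(s)}<\infty .
$$

Let $\Lambda\le1$ be the gap between the highest and lowest prices attached to the policy's grades.

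**Proposition 3 (The value of a referee).** *Make the assumptions of this section.*

*(i) For all $\kappa$ and $p$, every equilibrium that respects capacity $p$ satisfies*

$$
I\le\kappa K+\frac{\varepsilon\,p\,\Lambda}{\pi}. \tag{7}
$$

*Suppose also that authors know their quality and that $\varepsilon=\sup_s[-sg'(s)/g(s)]$. Let $(\kappa,p)\to(0,0)$ with $\kappa+p>0$, and take suprema over equilibria that respect capacity $p$.*

*(ii) Over all policies, $\sup I=(1+o(1))\,(\kappa K+\varepsilon p/\pi)$.*

*(iii) Over single-stamp policies with a fixed acceptance rate $m\in(0,1)$, $\sup\Pi=(1+o(1))\,\bar\Pi$, where $\bar\Pi$ is the positive root of*

$$
m(1-m)\bar\Pi^2=\pi(1-\pi)\kappa K+(1-\pi)\varepsilon p\,\bar\Pi. \tag{8}
$$

Reviewing papers at random and publishing the verdicts gives $I=p$. Under the conditions of part (ii), the best policy multiplies this by $\varepsilon/\pi$. The factor $1/\pi$ comes from reviewing only papers whose authors say they are good. The factor $\varepsilon$ comes from fees. A chance of review is worth paying for only if the paper is good, so it sorts authors across tracks even when no review takes place.

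To first order the two resources simply add. A screen is worth as much as the capacity to review a share $\pi\kappa K/\varepsilon$ of the batch. For an illustration, take log-logistic stakes with median one, $G(s)=s^2/(1+s^2)$. Then $\varepsilon=3$, and the running screen has $K=0.357$. At $\pi=0.2$ and $\kappa=0.01$, the first-order formula values a screen that can read every paper at one expert review per 4,200 papers.

Part (iii) measures the cost of hiding the route behind a common stamp, as Fourie's journal does. A verdict can then move a price by only $\Pi$. With free gaming and a fixed acceptance rate, the best common stamp has $I$ of order $p^2$. Publishing the verdicts raises this to order $p$.

## 6 What is left to pedigree

Let readers see which of two groups an author belongs to, with shares of good work $\pi_0<\pi_B$. Prices are formed within each group, so the bounds apply within each group. This holds whether or not the journal sees the group. Let $p_b$ be the share of group $b$'s papers that experts review.

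**Corollary 2 (A floor under the reward to reputation).** *Suppose each group meets the assumptions of Proposition 3(i), and put $\bar I_b=\kappa K_b+\varepsilon_bp_b/\pi_b$. Alternatively, suppose there is no expert review, assume only the model of Section 2 in each group, and put $\bar I_b=\kappa K_b$. In every equilibrium,*

$$
\mathbb E[P\mid q=0,B]-\mathbb E[P\mid q=1,0]\ \ge\ \pi_B-\pi_0-\pi_B\bar I_B-(1-\pi_0)\bar I_0 .
$$

When the right side is positive, a bad paper from the stronger group sells for more, on average, than a good paper from the weaker one. Take groups with shares 0.2 and 0.3, the running screen, the log-logistic stakes above and no referees. Pedigree then outranks quality under every policy whenever $\kappa\le0.25$.

## 7 Conclusion

The observation that a gameable stamp is priced by the cost of gaming reflects a limit on all certification systems, once authors' stakes are private, dispersed and unrelated to their papers. The relevant cost is that of disguising one population as another. What it limits is the variance of prices, which is why the best premium follows its square root. When gaming is cheap, a journal can pass on almost anything authors know within that limit.

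This suggests how screening tools should be tested. A trial should record what it costs to move each manuscript from one verdict to another, as well as the verdicts themselves. Lemma 3 turns those costs into the index that matters after adoption.

The upper bounds hold in every equilibrium, but the constructions show only that a good equilibrium exists. The same policy may have worse ones, and the constructions rely on commitment and on breaking authors' ties in the journal's favour. Outside Proposition 2, I have not shown that the bounds are sharp when gaming is dear or review is plentiful. Nor have I found the sharp coefficient on review when authors are unsure of their quality. The results measure information and do not rank policies by welfare.

## Appendix A. Proofs

**Proof of Lemma 1.** Since $P=\mathbb E[q\mid\text{grade}]$, we have $\mathbb EP=\pi$ and $\operatorname{Cov}(P,q)=\operatorname{Var}(P)$. Hence $I=\langle P\rangle$. The two conditional means differ by $I$ and average to $\pi$, which determines them. A price with two values has variance $m(1-m)\Pi^2$. ∎

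**Proof of Lemma 2.** The size condition puts $m+h/\Pi$ in $[0,1]$. The indicator of the stamp has mean $m$, and its covariance with $q$ is $\operatorname{Cov}(h,q)/\Pi=m(1-m)\Pi$. So $P_C=\pi+(1-m)\Pi$ and $P_N=\pi-m\Pi$. An option's expected price is $P_N+\Pi(m+h/\Pi)=\pi+h$. ∎

**Proof of Lemma 3.** (a) By the triangle inequality, the right side of (2) is at most $d(y_{t'},y_t)$, with equality when $\lambda_t$ is the native mark. So $\Phi$ consists of the functions with $\phi(t)-\phi(t')\le d(y_{t'},y_t)$ for all $t,t'$.

By linear programming duality, the maximum of $\langle\phi\rangle$ over this set is the least cost of a flow from the distribution of bad papers' types to that of good papers' types, where the arc from $t'$ to $t$ costs $d(y_{t'},y_t)$. Decompose a flow into paths and cycles. Deleting the cycles and replacing each path by a direct shipment does not raise its cost, and the result is a coupling. This is the finite Kantorovich–Rubinstein theorem (see Villani 2009). The argument for $D^-$ is symmetric.

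(b) Let $\ell_t$ be the probability that $\lambda_t$ puts on the passing mark. Condition (2) reads $\phi(t')\ge\phi(t)-\ell_t(c_{t'}-c_t)$. Thus $\phi(t')$ is the value at $z=c_{t'}$ of

$$
z\mapsto\max_t\{\phi(t)-\ell_t(z-c_t)\}.
$$

This function is convex and piecewise linear, with slopes in $[-1,0]$. On $[0,\bar c]$ it is a constant plus a combination of functions $(r-z)^+$, with nonnegative weights that sum to at most one. Each $(r-c_t)^+$ is itself a rent profile, and $\langle(r-c_t)^+\rangle=\int_0^r(F_H-F_L)$. ∎

**Notation for the remaining proofs.** Fix a policy and its prices. A pure plan determines a lottery $\lambda$ over marks and a probability $a$ of review, where staying out counts as presenting the blank. Neither depends on $q$, because nothing the journal does before review depends on $q$ given the plan. Let $u^q$ be the plan's expected price at quality $q$, and let $w^q$ be $su^q$ less expected fees at quality $q$. The author's value is

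$$
W(t,s)=\max_{\text{plans}}\bigl\{\theta_tw^1+(1-\theta_t)w^0-\kappa c(t,\lambda)\bigr\}.
$$

This is a maximum of finitely many affine functions of $s$ with slopes in $[0,1]$. Except at finitely many $s$, every optimal plan therefore has the same expected price $U(t,s)=\partial_sW(t,s)$. Also $W(t,0)=0$, because fees and costs are nonnegative and staying out is free.

Put $\Delta(s)=\langle W(\cdot,s)\rangle$. Then $\Delta(0)=0$ and $|\Delta'|\le1$. Since stakes are independent of $(t,q)$,

$$
\langle U\rangle=\int_0^\infty\Delta'(s)\,g(s)\,ds. \tag{9}
$$

**Proof of Proposition 1.**

*Part (i).* Without review, the grade is independent of $q$ given $(t,s)$. So $P=\mathbb E[\theta\mid\text{grade}]$ is a summary, and $I=\langle P\rangle=\langle U\rangle$.

Every plan has $w^1=w^0$. Let $\lambda$ be the lottery of a plan that is optimal for $(t,s)$. Type $t'$ can copy that plan, so

$$
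W(t,s)-W(t',s)\le\kappa\,[c(t',\lambda)-c(t,\lambda)]. \tag{10}
$$

If $\kappa>0$, this says that $W(\cdot,s)/\kappa$ is a rent profile. If $\kappa=0$, it says that $W(\cdot,s)$ is constant. In both cases $-\kappa D^-\le\Delta(s)\le\kappa D^+$ for all $s$.

An integrable function of bounded variation is bounded and tends to zero at infinity. Integrating (9) by parts therefore leaves no boundary terms:

$$
I=-\int_{(0,\infty)}\Delta\,dg\le\kappa D^+g^\downarrow+\kappa D^-g^\uparrow=\kappa K.
$$

*The ladder.* Choose continuity points $0<s_1<\dots<s_J$ of $g$. Write $g_j=g(s_j)$ and $g_{J+1}=0$. For $j\ge1$, choose $\phi_j\in\Phi$ with $\langle\phi_j\rangle=D^+$ if $g_j\ge g_{j+1}$, and with $\langle\phi_j\rangle=-D^-$ otherwise. Let $\lambda_{jt}$ be the lotteries that accompany $\phi_j$ in (2). Let $\phi_0=0$, and let $\lambda_{0t}$ be the blank. Define

$$
S=\sum_{j=1}^J(g_j-g_{j+1})\langle\phi_j\rangle=\sum_{j=1}^Jg_j\langle\phi_j-\phi_{j-1}\rangle. \tag{11}
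$$

This is $D^+$ times the falls of $g$ along the chosen points plus $D^-$ times its rises. Adding points cannot lower $S$. Since $g$ is right-continuous with at most countably many discontinuities, the supremum of $S$ is $K$.

Fix a large number $M$. An *option* is a track $j\in\{0,\dots,J\}$ together with a reported type $t$. Its fee is

$$
\kappa\bigl[M(s_1+\dots+s_j)-\phi_j(t)-c(t,\lambda_{jt})\bigr].
$$

This is zero on track 0 and positive on the other tracks when $M$ is large. The journal draws a mark from $\lambda_{jt}$ and asks the author to present it. Presenting any other mark adds $\kappa\bar c$ to the fee and changes nothing else, so complying is optimal.

Suppose for now that every option on track $j$ has expected price $u+\kappa Mj$, for some constant $u$. By (2), a truthful report minimises fee plus cost within each track. The payoff of author $(t,s)$ on track $j$ is then

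$$
s(u+\kappa Mj)-\kappa M(s_1+\dots+s_j)+\kappa\phi_j(t).
$$

Moving from track $j-1$ to track $j$ is profitable exactly when $s$ exceeds

$$
s_j(t)=s_j-\frac{\phi_j(t)-\phi_{j-1}(t)}{M}.
$$

For large $M$ these thresholds are positive and increasing in $j$. An optimal track $j^*(t,s)$ is then the number of thresholds below $s$. It depends on neither $\kappa$ nor $u$. Since $\mathbb E[j^*\mid t]=\sum_j[1-G(s_j(t))]$ and $\langle\cdot\rangle$ vanishes on constants,

$$
M\langle j^*\rangle=\sum_{j=1}^J\bigl\langle M\,[G(s_j)-G(s_j(t))]\bigr\rangle\ \longrightarrow\ S\qquad\text{as }M\to\infty. \tag{12}
$$

Fix the points and $M$ so that $M\langle j^*\rangle\ge(1-\delta/2)K$. If $g$ is a step function, take one point inside each step. Then $S=K$, and (12) holds with equality for large $M$.

Put $h_0=\kappa M(j-\mathbb Ej^*)$ for options on track $j$. It remains to find grades that give each option the expected price $\pi+h_0$ and make staying out no better than track 0.

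*Part (ii).* The function $h_0$ is $O(\kappa)$, and its covariance with $q$ is a fixed positive multiple of $\kappa$. The premium in Lemma 2 is then a fixed positive multiple of $\sqrt\kappa$, so the lemma applies for small $\kappa$ and delivers the required prices. Track 0 is a free lottery between $C$ and $N$, so it is at least as good as staying out. This is an equilibrium, and $I=\langle h_0\rangle=\kappa M\langle j^*\rangle$.

*Part (iii).* I first show that $Z$ can be coupled with $t$ so that $\mathbb E[\theta\mid Z]=Z$ and

$$
\psi(t):=\mathbb E[Z\mid t]-\pi\quad\text{satisfies}\quad|\psi(t)|\le A\operatorname{Var}(Z), \tag{13}
$$

where $A$ depends only on the distribution of $\theta$. The coupling is a monotone one of the kind constructed by Kellerer (1972). In the finite case there is a short direct argument.

Let $\mu(z)$ and $\rho(\vartheta)$ be the probability mass functions of $Z$ and $\theta$ on their supports. The couplings $\xi(z,\vartheta)$ with $\mathbb E[\theta\mid Z]=Z$ form a nonempty polytope. Choose the one that minimises $\sum\xi^2/(\mu\rho)$. The constraints are linear, so the Kuhn–Tucker conditions give multipliers $A_z,B_z,C_\vartheta$ with

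$$
\Pr(\theta=\vartheta\mid Z=z)=\rho(\vartheta)\,(A_z+B_z\vartheta+C_\vartheta)^+ .
$$

For $z<z'$, the difference of the two conditional mass functions weakly follows the sign of an affine function of $\vartheta$. It changes sign at most once, so one conditional distribution first-order dominates the other. Their means are $z$ and $z'$, so the one at $z'$ dominates.

It follows that $\Gamma(\tau)=\operatorname{Cov}(Z,\mathbf 1\{\theta\ge\tau\})$ is nonnegative. Moreover $\int_0^1\Gamma=\operatorname{Cov}(Z,\theta)=\operatorname{Var}(Z)$. The function $\Gamma$ is constant between consecutive values of $\theta$ and zero outside their range. Hence $\Gamma$ is at most $\operatorname{Var}(Z)$ divided by the smallest gap between values of $\theta$. Finally, $\rho(\vartheta)(\mathbb E[Z\mid\theta=\vartheta]-\pi)$ is a difference of two values of $\Gamma$. Drawing $Z$ given $t$ from its distribution given $\theta_t$ proves (13).

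Now define, as a function of the track and the report,

$$
h=\frac{h_0-(1-\delta)\psi}{\delta}.
$$

Under the ladder's choices $h$ has mean zero. By (13) it is $O(\kappa)$, uniformly in $Z$. Since $\operatorname{Cov}(\psi,q)=\operatorname{Var}(Z)\le\pi(1-\pi)\kappa K$,

$$
\operatorname{Cov}(h,q)\ge\pi(1-\pi)\kappa K\,\frac{(1-\delta/2)-(1-\delta)}{\delta}=\tfrac12\pi(1-\pi)\kappa K.
$$

So Lemma 2 applies to $h$ with $m=1/2$, for all $\kappa$ below a threshold that does not depend on $Z$.

After the first stage the journal tosses a coin. With probability $1-\delta$ it draws $Z$ given the reported type and issues the value as a compulsory grade, distinct from $C$ and $N$. Under truthful reports, grade $z$ is priced at $z$. With probability $\delta$ it uses the stamp from Lemma 2. Each option's expected price is

$$
(1-\delta)(\pi+\psi)+\delta(\pi+h)=\pi+h_0,
$$

as required. Track 0 has expected price $\pi-O(\kappa)$, while $\pi-P_N$ is at least a fixed positive multiple of $\sqrt\kappa$. Nobody gains by staying out when $\kappa$ is small. ∎

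**Proof of Corollary 1.** Part (i) of Proposition 1 gives $V\le\bar V$. In the equilibrium of part (iii), the reader gains $\mathbb Ev(Z)-v(\pi)$ on an event of probability $1-\delta$. On its complement the price has mean $\pi$, so her gain there is nonnegative by Jensen's inequality. The threshold $\kappa_0$ depends on neither $Z$ nor $v$. ∎

**Proof of Proposition 2.** In any equilibrium $\mathbb E[\theta\mid P]=P$, and

$$
\mathbb E[P\mid t]=\frac1{\bar s}\int_0^{\bar s}\partial_sW(t,s)\,ds=\frac{W(t,\bar s)}{\bar s}.
$$

Inequality (10) and the triangle inequality give (6).

Conversely, take a joint distribution with these two properties. Use one grade for each value of the price, and call the lowest one $N$. Ask the author to report a type $t$ and present $y_t$. If she does, draw the grade from the distribution of the price given $t$. Otherwise issue $N$. By (6), no author with $s\le\bar s$ gains from a false report. Receiving $N$ is never better than reporting truthfully. The prices then obey Bayes' rule.

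In the running example, $I=(\alpha-\beta)(\mathbb E[P\mid\text{pass}]-\mathbb E[P\mid\text{fail}])$. One inequality in (6) says $I\ge0$, which always holds. The other says $I\le\kappa(\alpha-\beta)/\bar s$. ∎

**Proof of Proposition 3.** First, $\varepsilon>1$. Otherwise $sg(s)$ would be nondecreasing, and $g$ would not be integrable.

*Part (i).* Let $a(t,s)$ be the equilibrium probability of review, and put $b_t=\max\{\theta_t,1-\theta_t\}$. Play without review has the same distribution at both qualities, so $|u^1-u^0|\le\Lambda a$ for every plan. Direct expansion gives

$$
\mathbb E[(q-\pi)P\mid t,s]=(\theta_t-\pi)U+\theta_t(1-\theta_t)(u^1-u^0).
$$

Since $1-\pi\ge1/2$,

$$
I\le\langle U\rangle+\frac{\Lambda}{\pi}\,\mathbb E[\,2b(1-b)a\,]. \tag{14}
$$

Take a pure plan that $(t,s)$ uses in equilibrium. Amend it, if necessary, to pick a best item from every third-stage menu, including menus this author never reaches. The plan stays optimal and its review probability is unchanged. Every menu has a free item and nonnegative fees, so its value lies between $s$ times the lowest price and $s$ times the highest. First-stage fees do not depend on $q$. Hence $|w^1-w^0|\le s\Lambda a$ for the amended plan.

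Type $t'$ can copy this plan, and $|\theta_t-\theta_{t'}|\le b_t$. Averaging over the plans that $(t,s)$ uses,

$$
W(t,s)-W(t',s)\le\kappa\,d(y_{t'},y_t)+s\Lambda\,b_t\,a(t,s).
$$

Integrate this against each of the two optimal couplings in Lemma 3(a). Relative to the distribution of all types, good papers' types have density $\theta_t/\pi$ and bad papers' types have density $(1-\theta_t)/(1-\pi)$. Both are at most $b_t/\pi$. With $H(s)=\mathbb E_t[b_t^2\,a(t,s)]$, we obtain

$$
-\kappa D^--\frac{s\Lambda}{\pi}H(s)\ \le\ \Delta(s)\ \le\ \kappa D^++\frac{s\Lambda}{\pi}H(s).
$$

Now integrate (9) by parts. The boundary term at zero vanishes. The one at infinity vanishes along a sequence, because $|\Delta(s)|\le s$ and $\liminf_{s\to\infty}sg(s)=0$. Therefore

$$
\langle U\rangle=-\int_0^\infty\Delta g'\,ds\le\kappa K+\frac\Lambda\pi\int_0^\infty s|g'|H\,ds\le\kappa K+\frac{\varepsilon\Lambda}{\pi}\,\mathbb E[b^2a].
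$$

Combine this with (14). Since $\varepsilon>1$, $b^2+2b(1-b)\le1$ and $\mathbb Ea\le p$, inequality (7) follows. Setting $\Lambda\le1$ gives the upper bound in part (ii). For a stamp with positive premium, $\Lambda=\Pi$, and (1) gives the upper bound in part (iii).

*A ladder with review.* Quality is now a function of the type. Fix a small $\delta>0$ such that $\eta=(1-\delta)^3$ satisfies $\eta\varepsilon>1$. Choose points as in (11) with $S\ge(1-\delta)K$. There is an open interval on which $-sg'\ge(1-\delta)\varepsilon g$. By adding points, arrange that it contains $[s_k,s_{k+1}]$ for some $1\le k<J$. For a parameter $L>0$, put

$$
\gamma=G(s_{k+1})-G(s_k),\qquad a=\frac{(1-\delta)p}{\pi\gamma},\qquad e=aL,\qquad\omega=\kappa+e.
$$

The parameter $L$ will be the price gap between passing and failing review.

Option $(j,t)$ has fee $M\omega(s_1+\dots+s_j)-\kappa\phi_j(t)$, which is nonnegative for large $M$. It requires the mark $y_t$, or the blank on track 0, enforced as before. Call an option *reviewable* if it is on track $k$ and reports a good type. A paper under a reviewable option goes to an expert with probability $a$. No other paper does.

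Suppose for now that the expected price on track $j$ is $u+M\omega j$, plus $e$ if a good paper takes a reviewable option. Within each track a truthful report then maximises the price and minimises fee plus cost. Let $\iota_k=1$, $\iota_{k+1}=-1$, and $\iota_j=0$ otherwise. The gain from moving from track $j-1$ to track $j$ is

$$
M\omega(s-s_j)+eq\iota_js+\kappa[\phi_j(t)-\phi_{j-1}(t)].
$$

For $M>1$ it is positive exactly when $s$ exceeds

$$
s_j(t)=s_j-\frac{\kappa[\phi_j(t)-\phi_{j-1}(t)]+eq\iota_js_j}{M\omega+eq\iota_j}.
$$

We have $s_j(t)-s_j=O(1/M)$, uniformly in $\kappa$ and $e$. For large $M$ the thresholds are thus positive and increasing, and an optimal track $j^*$ is again the number of thresholds below $s$.

Let $X=M\omega j^*+eq\mathbf 1\{j^*=k\}$. Expanding $G$ around each $s_j$ as in (12),

$$
\langle X\rangle=\kappa S+e\,\bigl[s_kg(s_k)-s_{k+1}g(s_{k+1})+\gamma\bigr]+O(\omega/M),
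$$

with the same uniformity. The bracket equals $\int_{s_k}^{s_{k+1}}(-sg')\,ds\ge(1-\delta)\varepsilon\gamma$. The mass of papers reviewed is $r=\pi a\,[\gamma+O(1/M)]$. Also $\kappa K+e\varepsilon\gamma\ge\omega\min\{K,\varepsilon\gamma\}$. So $M$ can be fixed, independently of $\kappa$, $p$ and $L$, such that

$$
r\le p,\qquad\langle X\rangle\ge(1-\delta)^2(\kappa K+e\varepsilon\gamma)\ge\eta\Bigl(\kappa K+\frac{\varepsilon pL}{\pi}\Bigr). \tag{15}
$$

For an option on track $j$, define $h=M\omega j-\mathbb EX$, adding $e$ if the option is reviewable. Then $h=O(\omega)$, and $h=X-\mathbb EX$ under the choices above. We need grades that give each option the expected price $\pi+h$, except that a bad paper under a reviewable option should get $\pi+h-e$.

*Part (ii).* Take $L=1$, so that $e=a$. Publish every expert verdict as a compulsory grade. A favourable verdict is priced at one. An unfavourable verdict, which only a bad paper can receive, is priced at zero.

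Define $Z=1$ on reviewed papers. On unreviewed papers, let $Z=(\pi+h-a)/(1-a)$ if the option is reviewable, and $Z=\pi+h$ otherwise. Then $\mathbb E[Z\mid t,s]=\pi+h$. Every reviewed paper is good, so among unreviewed papers $Z$ and $q$ have the same mean $\pi'=(\pi-r)/(1-r)$. Let $\sigma$ be their covariance in that population. The law of total covariance gives

$$
\pi(1-\pi)\langle X\rangle=(1-r)\sigma+\frac{r(1-\pi)^2}{1-r}.
$$

For $p\le\pi$, inequality (15) then yields

$$
(1-r)\sigma\ge(1-\pi)\bigl[\eta\pi\kappa K+(\eta\varepsilon-1)p\bigr].
$$

So $\sigma$ is at least a fixed positive multiple of $\kappa+p$, while $Z-\pi'=O(\kappa+p)$ on unreviewed papers. For small $\kappa+p$, Lemma 2 applies within that population with $m=1/2$. It provides a stamp that gives each unreviewed paper the expected price $Z$.

A bad paper under a reviewable option expects $(1-a)Z=\pi+h-a$, as required. Track 0 is a free lottery between $C$ and $N$, so nobody gains by staying out. This is an equilibrium with $I=\langle X\rangle\ge\eta(\kappa K+\varepsilon p/\pi)$. Since $\eta$ can be arbitrarily close to one, part (ii) follows.

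*Part (iii).* The quantity $\langle X\rangle$ is continuous in $L>0$ and grows at most linearly. At $L=\eta\bar\Pi$, equations (8) and (15) give

$$
m(1-m)L^2=\eta^2\pi(1-\pi)\Bigl(\kappa K+\frac{\varepsilon p\bar\Pi}{\pi}\Bigr)\le\pi(1-\pi)\langle X\rangle.
$$

For large $L$, the quantity $m(1-m)L^2$ exceeds $\pi(1-\pi)\langle X\rangle$. Hence some $L\ge\eta\bar\Pi$ satisfies $m(1-m)L^2=\operatorname{Cov}(h,q)$.

By (8), $\bar\Pi$ is at least a fixed positive multiple of $\sqrt\kappa$. So $h/L=O(\kappa/L+a)=O(\sqrt\kappa+p)$. For small $\kappa+p$, Lemma 2 applies, with stamp probabilities $x=m+h/L$ and premium $L$.

Under a reviewable option, stamp a reviewed paper if and only if it is good, and stamp an unreviewed paper with probability $(x-a)/(1-a)$. This lies in $[0,1]$ for small $\kappa+p$. A good paper is then stamped with probability $x$ and a bad one with probability $x-a$. Their expected prices differ by $aL=e$, as required. Staying out is again no better than track 0. This is an equilibrium with acceptance rate $m$ and premium at least $\eta\bar\Pi$. ∎

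**Proof of Corollary 2.** By Lemma 1, the left side equals $\pi_B(1-I_B)-\pi_0-(1-\pi_0)I_0$. Apply Proposition 3(i) or Proposition 1(i) within each group. ∎

## Appendix B. Robustness and boundaries

### B.1 Continuous quality

Let $q$ have any nondegenerate distribution on $[0,1]$ with mean $\pi$, and put $\theta_t=\mathbb E[q\mid t]$. Replace $\pi(1-\pi)$ by $\operatorname{Var}(q)$, and define $\langle X\rangle=\operatorname{Cov}(X,q)/\operatorname{Var}(q)$. The proofs of Proposition 1 and Corollary 1 use quality only through conditional means and covariances. Both results hold with the same proofs.

### B.2 Stakes that depend on the type

Let stakes have a conditional density $g(s\mid t)$ that is right-continuous and of bounded variation, and keep $\mathbb E[q\mid t,s]=\theta_t$. Put

$$
\nu_s(t)=\frac{\Pr(t)\,(\theta_t-\pi)\,g(s\mid t)}{\pi(1-\pi)}.
$$

Assume $\sum_t\nu_s(t)=0$ for every $s$, which says that the stake alone reveals nothing about quality. Write $\|\nu\|=\max_{\phi\in\Phi}\sum_t\phi(t)\nu(t)$. Redefine $K$ as the length of the curve $s\mapsto\nu_s$:

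$$
K=\sup_{0<s_1<\dots<s_J}\ \sum_{j=1}^J\|\nu_{s_j}-\nu_{s_{j+1}}\|,\qquad\nu_{s_{J+1}}=0.
$$

Proposition 1 holds with this $K$, leaving aside the clause on step functions. Two steps of the proof change.

For the bound, fix a type $t_0$ and put $\widetilde W(t,s)=W(t,s)-W(t_0,s)$, which is bounded by (10). Integration by parts gives $I=-\sum_t\int\widetilde W(t,s)\,d\nu_s(t)$. By (10), each Riemann–Stieltjes sum is at most $\kappa K$.

For the ladder, let $\phi_j$ attain $\|\nu_{s_j}-\nu_{s_{j+1}}\|$. Then (12) becomes

$$
M\langle j^*\rangle=M\sum_j\sum_t\int_{s_j(t)}^{s_j}\nu_s(t)\,ds\ \longrightarrow\ \sum_j\|\nu_{s_j}-\nu_{s_{j+1}}\|.
$$

### B.3 Identical stakes, informative stakes and fines

Dispersion in stakes cannot be dropped. Let every stake equal one, and stamp exactly the papers that pass the running screen. Let $\Pi_0$ be the premium when nobody repairs. For $0<\kappa\le2\Pi_0$, charge the display fee $\Pi_0-\kappa/2$. A passing author gains $\kappa/2$ by displaying, and a failing author would lose $\kappa/2$ by repairing. The screen keeps its full accuracy however small $\kappa$ is. This agrees with (4), since $K$ grows without bound as the density of stakes concentrates.

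If authors of good papers tend to have higher stakes, a fee can reveal quality with no screen at all. The bounds exclude that channel. They also exclude fines after review. Proposition 3 uses the fact that a verdict changes an author's payoff by at most $s\Lambda$. A forfeitable deposit would remove that limit and let large penalties stand in for frequent checks, as in Becker (1968).
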